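# When Multistep Inverse Is All You Need

Claude

*Autonomous unpublished manuscript*

## Abstract

A multistep-inverse method learns a state encoder by predicting an action from the encodings of the current observation and a later one. Such methods are used to remove distractors from the observations of robots, whose states are continuous and whose dynamics are nonlinear. Their guarantees, however, assume finite or linear latent dynamics, and Levine et al. (2024) showed that even finite dynamics can require an additional latent forward model.

We characterize when the multistep-inverse loss works for nonlinear systems. Consider an analytic, approximately controllable system on a connected $n$-dimensional manifold, observed together with time-correlated noise. We prove that all minimizers of the loss separate the latent states *if and only if* a Kalman rank condition holds at one point. In that case, under nondegenerate noise, every smooth minimizer of least dimension is the true state up to a change of coordinates, and no forward model is needed. For diameter $D$, a horizon of $2D^2+D$ suffices, and order $D^2$ is necessary. For invertible damped systems, a forward model lowers the horizon to $n$, which is optimal. By contrast, the loss always has incorrect minimizers when the action set is finite. These results rest on a criterion that holds on arbitrary state spaces.

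## 1 Introduction

An agent that acts from images needs to separate what it controls from what merely moves around it. The Ex-BMDP model of Efroni et al. (2022) describes this problem. Each observation combines an *endogenous* state, which responds deterministically to actions, with *exogenous* noise, which is correlated in time and ignores actions. Lamb et al. (2022) proposed to recover the endogenous state with AC-State, which trains an encoder $\phi$ to predict $a_t$ from $\phi(x_t)$ and $\phi(x_{t+k})$ for all $k\le K$.

Levine et al. (2024) found two obstacles. The horizon $K$ may have to be quadratic in the diameter of the latent dynamics, and for periodic dynamics no horizon need work. Their method, ACDF, overcomes both by using a longer horizon and a latent forward model. The forward model's targets move during training, and they ask whether this can be avoided.

That theory assumes finitely many endogenous states. In applications, inverse objectives are routinely used with continuous states (Islam et al., 2023; Koul et al., 2023; Ivashkov et al., 2026). The guarantees we know of for continuous states assume linear dynamics (Mhammedi et al., 2020; Toso et al., 2026). This leaves open whether the method can recover the state of a pendulum or a car.

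This paper answers the question with a necessary and sufficient condition. Specifically, we show that:

- **A rank condition decides success.** For analytic systems, every minimizer of the multistep-inverse loss separates the endogenous states exactly when, at some point, $n$ consecutive actions can move the state in all $n$ directions. A finite action set never meets this condition.
- **No moving targets are needed.** On a connected state space, the condition rules out periodicity. Choosing the fewest latent dimensions then removes nondegenerate noise of any dimension and mixing time.
- **The forward loss shortens the horizon.** The worst-case horizon is $\Theta(D^2)$. For invertible damped systems, ACDF needs only $K=n$, whatever the diameter.

We also show that squared-error regression can replace distributional action prediction when Gaussian actions enter additively, and that approximate minimizers are approximately correct.

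## 2 Background and Motivating Example

### 2.1 Ex-BMDP Model on General Spaces

Let $\mathcal S,\mathcal A,\mathcal E,\mathcal X$ be standard Borel spaces. For $t\in\mathbb Z$,

$$s_{t+1}=T(s_t,a_t),\qquad a_t\sim\pi(\cdot\mid s_t),\qquad x_t=q(s_t,e_t).$$

The process $(s_t,a_t)$ is stationary, with $s_t\sim\mu$. The noise $(e_t)$ is any stationary process independent of it, and includes any per-step emission noise. There is a true encoder $\phi^*$ with $\phi^*(q(s,e))=s$. The learner knows none of $T$, $q$ and $\phi^*$.

Write $F_k(s,w)$ for the state reached from $s$ by the action sequence $w\in\mathcal A^k$. The *diameter* is at most $D$ if each state can be reached from each other state in at most $D$ steps. Let $J_k$ be the law of $(s_0,s_k)$, and let

$$\beta_k:=\sup_B\,|J_k(B)-(\mu\otimes\mu)(B)|.$$

Some conclusions need one of two conditions on the noise. Neither involves a rate.

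- The noise is **clock-free** if $\bigcap_j\sigma(e_t:t\le -j)$ is trivial. Every stationary irreducible aperiodic chain on a countable set qualifies.
- The noise is **diffuse** if $\mathcal E$ is a connected Polish space, the law of $e_0$ has full support, and this law is almost surely absolutely continuous with respect to the conditional law of $e_0$ given $e_{<0}$. Every nondegenerate stationary Gaussian autoregression qualifies.

### 2.2 AC-State and ACDF with Continuous Actions

For an encoder $\phi:\mathcal X\to\mathcal Z$, with $\mathcal Z$ standard Borel, put $z_t=\phi(x_t)$ and $h_e(s)=\phi(q(s,e))$. For $K\le\infty$, the AC-State loss is

$$\mathcal L_K(\phi)=\sum_{1\le k\le K}2^{-k}\min_{f_k}\ \mathbb E\,\ell\big(f_k(\cdot\mid z_0,z_k),\,a_0\big).$$

With continuous actions the log loss can be unbounded below. We therefore let $\ell$ be any bounded strictly proper scoring rule, such as the Gaussian kernel score (Gneiting and Raftery, 2007). For finite $\mathcal A$, the log loss has the same minimizers.

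Let $\Pi_k(\cdot\mid s_0,s_k)$ be the law of $a_0$ given $(s_0,s_k)$. Since the noise is independent, this is also its law given $(x_0,x_k)$. By strict propriety, $\phi$ minimizes $\mathcal L_K$ exactly when there are heads $f_k$ with

$$f_k(\cdot\mid z_0,z_k)=\Pi_k(\cdot\mid s_0,s_k)\quad\text{a.s., for every finite }k\le K. \tag{1}$$

We call such an encoder **$K$-optimal**. It is **forward-consistent** if $z_1=g(z_0,a_0)$ almost surely for some $g$. The true encoder has both properties, so the minimizers of the ACDF loss are the encoders that have both.

We distinguish two levels of success:

- $\phi$ is **complete** if, for almost every $e$, the map $h_e$ is injective outside a $\mu$-null set.
- $\phi$ is **exact** if $z_t=h(s_t)$ almost surely, where $h$ is injective outside a $\mu$-null set.

An exact encoder keeps all of the state and none of the noise. The latent dynamics can then be fitted with the encoder frozen.

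AC-State selects a minimizer with the fewest codes, and this rule has two continuous analogues. Call $\phi$ **smooth of dimension $d$** if $\mathcal Z$ is a $d$-manifold and $h_e(s)$ and its derivative in $s$ are jointly continuous in $(s,e)$. One can then minimize $d$. Alternatively, call $\phi$ **tight** if, for almost every $e$, the law of $h_e(s_0)$ has the same null sets as the law of $z_0$. This says that no codes are reserved for particular noise states.

### 2.3 A Car with Two Steering Wheels

A car moves at speed $v>0$ on a flat torus. It has position $p\in(\mathbb R/\mathbb Z)^2$ and heading $\theta$, and

$$T\big((p,\theta),a\big)=\big(p+v(\cos\theta,\sin\theta),\ \theta+a\big).$$

The uniform distribution is stationary. Suppose first that $a$ is uniform on $(-\epsilon,\epsilon)$. The car can approach any state, by driving along a generic heading and then turning. The Jacobian of $F_3$ in $(a_0,a_1,a_2)$ has determinant $v^2\sin a_1$, which is not identically zero. By our theorem, this computation shows that every $\infty$-optimal encoder is complete, whatever the camera and the distractors.

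Now give the same car the three commands $\{-\epsilon,0,\epsilon\}$. Our theorem produces a smooth encoder that merges two open sets of states and is optimal at every horizon.

## 3 Guaranteed Learning of Continuous Endogenous States

Our main theorem concerns an analytic system on a connected $n$-manifold, driven by i.i.d. random actions. The data must cover the manifold, and it must be possible to steer any state close to any other. Appendix B states these assumptions formally. The **rank condition** is

$$\operatorname{rank}\ \partial_wF_n(s,w)=n\quad\text{for at least one }(s,w). \tag{2}$$

For $T(s,a)=As+Ba$, this is Kalman's condition $\operatorname{rank}[B,AB,\dots,A^{n-1}B]=n$.

**Theorem 3.1.** *Under Assumptions 1–4, and for any noise process, the following are equivalent:*

1. *The rank condition holds.*
2. *$\beta_k\to0$.*
3. *Every $\infty$-optimal encoder is complete.*

*If they fail, some $\infty$-optimal encoder $h\circ\phi^*$, with $h$ of class $C^\infty$, is incomplete. They hold whenever the diameter $D$ is finite.*

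*Suppose they hold, and let $\phi$ be $K$-optimal, where $K=\infty$ or $K\ge 2D^2+D$. Then $\phi$ is complete, and:*

- *If the noise is diffuse, $s_t$ is a function of $z_t$. If $\phi$ is also smooth of dimension $d$, then $d\ge n$. If $d=n$, then $\phi$ is exact, and $h$ is a diffeomorphism from a dense open subset of $\mathcal S$ onto its image.*
- *If the noise is clock-free, and $\phi$ is tight or forward-consistent, then $\phi$ is exact.*

The proof is completed in Appendix F. We explain the main steps below.

### 3.1 Why an Optimal Encoder Contains the State

The finite-state proofs take two merged states and find a *witness* from which both can be reached in the same, minimal, number of steps. The first actions toward the two states must differ, so merging them has a cost. In a continuous space this configuration typically has probability zero, and the argument gives no constraint.

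We instead use the inverse model as a controller. Given only a goal code $z$, sample an action from $f_K(\cdot\mid z_0,z)$, then one from $f_{K-1}(\cdot\mid z_1,z)$, and so on. By (1), this reproduces the trajectory conditioned on the *true* goal state, so it ends at that state (Lemma E.1). If the chain forgets its starting point in total variation, we may start the controller from a state chosen independently of the goal. The controller is then a decoder.

This argument uses no smoothness, and it has a converse. If every $J_k$ is singular to $\mu\otimes\mu$, each state in a pair strongly constrains the other. A random merging of states can then be undone by looking at both codes together (Theorem F.1).

### 3.2 Why the Noise Is Removed

The controller sees the noise along its path, so the decoder may depend on past noise. This dependence can be real: an optimal code can be *independent* of the current state, because it is encrypted with a key stored in the previous code (Example C.1).

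The decoder never uses the *current* noise, however. So all maps $h_e$ that can follow a given past share a left inverse. A dimension or tightness constraint then forces these maps to coincide (Theorem E.2).

### 3.3 Why Periodicity Disappears

The cyclic classes of a smooth controllable system are open, so a connected state space has only one. The counting argument of Levine et al. (2024), together with Sard's theorem, then gives the horizon $2D^2+D$ (Theorem D.3). A vehicle on a circular track shows that about $D^2/8$ steps can be insufficient, even for ACDF (Proposition D.4).

### 3.4 Forward Models, Squared Error and Approximation

The incorrect encoder for the track is locally correct: it wraps the track twice around the latent circle. For invertible dynamics, ACDF with $K=n$ allows only global errors of this kind. If any two states can be brought close together by a common action sequence, it allows none (Theorem G.1).

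Implementations often regress on the action with squared error. For Gaussian actions that enter additively, as joint torques do, all of the positive results above continue to hold for this loss (Theorem G.2). Theorem G.3 bounds the error of approximate minimizers.

## 4 Related Works

The closest work is Levine et al. (2024). We take from it the roles of witness distance, periodicity and non-uniqueness, as well as the question about moving targets. Efroni et al. (2022), Mhammedi et al. (2023) and Levine et al. (2025) give sample-complexity bounds for finitely many latent states.

For continuous states, Mhammedi et al. (2020) use action prediction to decode linear dynamics, with finite-sample guarantees. Toso et al. (2026) show that exact reconstruction of an action sequence makes an affine encoder injective on the reachable subspace of a linear system. Klindt et al. (2026) and Zhang et al. (2026) prove identifiability for predictive objectives with Gaussian latents. Zhang and Xie (2024) treat linear and affine nonlinear systems with a canonical-form structure. Schmähling et al. (2026) study coordinates in which actions are translations. Our identification is up to nonlinear coordinates, so it is coarser than in several of these works. In return, it needs no normal form, allows exogenous noise, and comes with a converse.

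Several ingredients of our proofs are known:

- Inverse models serve as goal-reaching policies in Ghosh et al. (2021) and Mhammedi et al. (2023).
- The rank condition belongs to the theory of discrete-time accessibility (Jakubczyk and Sontag, 1990). Lemma D.1 is standard there, and Theorem D.2 adapts Meyn and Tweedie (2009, Chapter 7).
- The random merging in Theorem F.1 is in the spirit of probabilistic embedding theorems (Barański et al., 2020).
- The constant-rank step in Theorem G.1 is familiar from realization theory (Sussmann, 1977).
- Theorem G.2 uses the identity behind Tweedie's formula (Efron, 2011).

## 5 Limitations and Future Work

Our results concern population losses, and we report no experiments. The constant in the stability bound is exponential in $K$. The behavior policy must ignore the noise, and the latent dynamics are deterministic apart from the actuator noise discussed after Theorem G.2. Contact dynamics are not analytic, although Theorem E.2 applies to them whenever they mix in total variation.

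The necessity of the rank condition is proved for AC-State with unrestricted heads. When the condition fails, ACDF can fail as well (Example F.3), but we do not characterize when it does.

## Appendix A: Terminology and Cited Results

All maps are Borel. The statement "$Y$ is a function of $Y'$" is meant almost surely. It holds if two copies of $Y$, drawn independently given $Y'$, are almost surely equal. We write $P$ for the transition kernel of $(s_t)$, and $\mathrm{vol}$ for any Riemannian volume.

Besides standard analysis, we use three published results.

- **Schur's theorem** (Brauer, 1942). If positive integers $b_1<\dots<b_j$ have gcd 1, then every integer at least $(b_1-1)(b_j-1)$ is a nonnegative integer combination of them.
- **Convergence theorem** (Roberts and Rosenthal, 2004, Theorem 4). Suppose that, for some nonzero $\sigma$-finite measure, every set of positive measure is hit with positive probability from every state. Suppose also that there is no *cycle*, meaning disjoint sets $C_i$, indexed by $i\in\mathbb Z/p$ with $p\ge2$, such that $\mu(C_0)>0$ and $P(s,C_{i+1})=1$ for all $s\in C_i$. Then $P^k(s,\cdot)\to\mu$ in total variation for $\mu$-almost every $s$. Hence $\beta_k\to0$.
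- **Zero–one law** (Berbee, 1979; see Bradley, 2005, Sections 3–4). For a stationary, ergodic, aperiodic chain, either $\beta_k\to0$ or $\beta_k=1$ for all $k$. Only Corollary F.2 uses this.

**Lemma A.1.** *A $C^1$ map on an $n$-manifold that is injective outside a null set has rank $n$ on a dense open set.*

*Proof.* Within any nonempty open set, the rank attains its maximum $r$ on an open subset. There, the map is locally a projection onto $r$ coordinates, by the constant rank theorem. If $r<n$, Fubini's theorem shows that every conull set contains two points of one fiber. ∎

**Slices.** Embed $\mathcal Z$ in $[0,1]$. Let $H_t$ be the class of $h_{e_t}$ in the Polish space $L^1(\mu;[0,1])$. It is a Borel function of $e_t$.

To evaluate a class at a point, fix increasing finite partitions that generate the Borel sets of $\mathcal S$. Let $H(s)$ be the limsup of the averages of $H$ over the cells containing $s$, with average 0 on null cells. This is jointly Borel in $(H,s)$, and it represents $H$ by martingale convergence. Since $s_t\sim\mu$ is independent of $e_t$, we have $z_t=H_t(s_t)$ almost surely.

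## Appendix B: Technical Assumptions

The model of Section 2.1 is always in force. The following are assumed only where stated.

1. **Regularity.** $\mathcal S$ is a connected, second-countable, real-analytic manifold without boundary, of dimension $n\ge1$. The set $\mathcal A$ is either finite or a connected open subset of $\mathbb R^m$. The map $T$ is analytic. For finite $\mathcal A$, derivatives in the actions have rank 0.
2. **Exploration.** Actions are drawn independently from one fixed distribution, with positive probabilities or an everywhere positive density.
3. **Coverage.** $\mu$ and $\mathrm{vol}$ have the same null sets.
4. **Approximate controllability.** From every state, every nonempty open set can be reached by some action sequence.

## Appendix C: Optimal Encoders Can Hide the State

The next two examples show why exactness requires conditions on both the encoder and the noise. In both, actions are uniform and $x=(s,e)$.

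**Example C.1 (one spare dimension).** Let $\mathcal S=\mathcal A=\mathbb R/\mathbb Z$ and $T(s,a)=a$. Let $e_t=(u_t,u_{t+1})$, where the $u_t$ are i.i.d. uniform. Set

$$z_t=(s_t+u_t,\ u_{t+1}).$$

Then $a_0=z_1^{(1)}-z_0^{(2)}$, and $\Pi_k$ is uniform for $k\ge2$. So the encoder is $\infty$-optimal. The noise is clock-free, yet $z_t$ is independent of $s_t$.

**Example C.2 (a clock).** Let $\mathcal S=\{0,1\}^2$, $\mathcal A=\{0,1\}$ and $T((b_1,b_2),a)=(a,b_1)$. Let $e_0$ be a uniform bit and $e_{t+1}=e_t\oplus1$. Set $z=(b_1\oplus e,\ b_2)$.

Then $e_0=z_0^{(1)}\oplus z_1^{(2)}$ and $a_0=z_1^{(1)}\oplus e_0\oplus1$. Also $a_0=z_2^{(2)}$, and $\Pi_k$ is uniform for $k\ge3$. The encoder is therefore $\infty$-optimal. It is tight and uses the minimum of four codes. It is not forward-consistent, because $e_0$ is independent of $(z_0,a_0)$.

Thus aperiodic endogenous dynamics do not by themselves make every fewest-state minimizer of AC-State correct. This qualifies a remark in Section 3.1.1 of Levine et al. (2024). Their theorem on ACDF is unaffected.

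## Appendix D: Bounds on K

Call a finite $K$ a **witness horizon** if $\mu\otimes\mu\ll J_K$. Call $K=\infty$ a witness horizon if $\beta_k\to0$.

**Lemma D.1.** *Under Assumptions 1–3, let $r_k$ be the maximum rank of $\partial_wF_k$. Then $r_k\le r_n$ for all $k$.*

*Proof.* This is trivial for finite $\mathcal A$. Otherwise, by analyticity and connectedness, the rank equals $r_k$ outside a null set.

Along the stationary trajectory, let $V_k(t)$ be the image of $\partial s_t/\partial(a_{t-k},\dots,a_{t-1})$, with $V_0(t)=0$. By Assumptions 2 and 3, $\dim V_k(t)=r_k$ almost surely. The chain rule gives

$$V_k(t)\subseteq V_{k+1}(t),\qquad V_{k+1}(t+1)=\partial_sT(s_t,a_t)\,V_k(t)+\operatorname{im}\partial_aT(s_t,a_t).$$

If $r_{k+1}=r_k$, then $V_{k+1}(t)=V_k(t)$ almost surely. It follows that $V_{k+2}(t+1)=V_{k+1}(t+1)$, so $r_{k+2}=r_{k+1}$. Hence $r_k$ increases strictly until it becomes constant. It starts at 0 and never exceeds $n$, so it is constant from $k=n$ onward. ∎

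**Theorem D.2.** *Under Assumptions 1–4, the rank condition implies $\beta_k\to0$.*

*Proof.* At a point where (2) holds, split $w=(w',w'')$ so that $\partial_{w'}F_n$ is invertible. The map $(s,w)\mapsto(s,F_n(s,w),w'')$ is a local diffeomorphism there, and its image contains a product neighborhood. By Fubini's theorem, there are nonempty open sets $U,V$ with

$$\mathrm{vol}|_V\ll P^n(u,\cdot)\quad\text{for every }u\in U. \tag{3}$$

Let $O_j$ be the set of states from which $U$ can be reached in exactly $j$ steps. By continuity, $O_j$ is open and $P^j(s,U)>0$ on it. Therefore

$$\mathrm{vol}|_V\ll P^{j+n}(s,\cdot)\quad\text{for every }s\in O_j. \tag{4}$$

The $O_j$ cover $\mathcal S$ by Assumption 4. This gives the first hypothesis of the convergence theorem.

Suppose $(C_i)$ is a cycle, with union $C$. Stationarity gives $\mu(C_i)\le\mu(C_{i+1})$, so all classes have equal measure. Applying (4) to a point of $C$ shows that $V$ lies in one class, up to a null set. Relabel that class as $C_0$. Every state then reaches $C$ with positive probability. Since $C$ is never left, stationarity forces $\mu(C)=1$.

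If $s\in O_j\cap C_i$, then (4) forces $i+j+n\equiv0\pmod p$. So $O_j$ lies in $C_{-j-n}$ up to a null set. Nonempty open sets have positive measure, so $O_j$ and $O_{j'}$ are disjoint unless $j\equiv j'\pmod p$.

The sets $\bigcup_{j\equiv i}O_j$ therefore form a disjoint open cover of $\mathcal S$. By connectedness, only one is nonempty. Then one class has full measure, which is impossible for $p\ge2$. So there is no cycle, and the convergence theorem applies. ∎

The loop counting in the next proof follows Theorem D.1 of Levine et al. (2024).

**Theorem D.3.** *Suppose Assumptions 1–3 hold, where $T$ need only be $C^\infty$, and the diameter is at most $D$. Then $K=2D^2+D$ is a witness horizon.*

*Proof.* Fix $c\in\mathcal S$, and let $d(s,s')\le D$ be the least number of steps from $s$ to $s'$. Let $\mathcal B$ be the set of lengths in $\{1,\dots,2D+1\}$ of closed walks at $c$. Then $\min\mathcal B\le D+1$. Put $p=\gcd\mathcal B$ and $\chi(s)=d(c,s)\bmod p$.

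If $s'=T(s,a)$, then both $d(c,s)+1+d(s',c)$ and $d(c,s')+d(s',c)$ lie in $\mathcal B\cup\{0\}$. Subtracting gives

$$\chi(T(s,a))=\chi(s)+1. \tag{5}$$

The $\sigma$-compact sets $F_j(c,\mathcal A^j)$, for $0\le j\le D$, cover $\mathcal S$. By Baire's theorem, one of them contains a nonempty open set $V$, and $\chi=j$ on $V$.

Any state $s$ can be steered into $V$ by some action sequence, say of length $i$. The same sequence steers a neighborhood of $s$ into $V$, so $\chi=j-i$ on that neighborhood. Thus $\chi$ is locally constant, and hence constant. By (5), $p=1$.

Schur's theorem now gives closed walks at $c$ of every length at least $D\cdot 2D$. Following one with a shortest path reaches any chosen state in exactly $K$ steps. So $F_K(c,\cdot)$ is onto.

Let $Y$ have positive volume. By Sard's theorem, some regular value $s$ of $F_K(c,\cdot)$ is a density point of $Y$. Near a preimage of $s$, the map is a coordinate projection, so the preimage of $Y$ has positive measure. Hence $\mu\ll P^K(c,\cdot)$ for every $c$, and so $\mu\otimes\mu\ll J_K$. ∎

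**Proposition D.4.** *For every even $D\ge4$, some system satisfying Assumptions 1–4 has diameter at most $D$ and an incomplete encoder that is smooth, tight, forward-consistent and $\lfloor D^2/8\rfloor$-optimal.*

*Proof.* Put $N=D/2$. Let $\mathcal S=\mathbb R/\mathbb Z$ and $\mathcal A=(0,1)$, both with uniform distributions, and let

$$T(s,a)=s+1/N+a/N^2.$$

The displacements after $k$ steps form the arc $(k/N,\ k/N+k/N^2)$. For $N<k\le2N$, these arcs start at all multiples of $1/N$ and are longer than $1/N$. They cover the circle, so the diameter is at most $2N$.

Let $z=2s\bmod1$. This encoder is smooth, tight, forward-consistent and two-to-one. For $k\le N^2/2$, the quantity $2\sum_{j<k}a_j/N^2$ lies in $(0,1)$, so $z_k-z_0$ determines $\sum_{j<k}a_j$. The posterior $\Pi_k$ depends only on that sum. ∎

## Appendix E: AC-State Returns a Correct Encoder

Call $\phi$ **weakly $K$-optimal** if there are kernels $\kappa_k$ with

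$$\Pi_k(\cdot\mid s_0,s_k)=\kappa_k(\cdot\mid s_0,H_0,z_k)\quad\text{a.s., for every finite }k\le K. \tag{6}$$

A $K$-optimal encoder has this property, with $\kappa_k(\cdot\mid s,H,z)=f_k(\cdot\mid H(s),z)$. We begin with a "steering lemma."

**Lemma E.1.** *If $K$ is finite and $\phi$ is weakly $K$-optimal, then there is a map $\Psi_K$ with*

$$s_0=\Psi_K(s_{-K},\,H_{-K},\dots,H_{-1},\,z_0)\quad\text{a.s.}$$

*Proof.* For $-K\le j<0$, let $\mathcal G_j$ be generated by the whole noise path, $s_{-K}$, $s_0$, and the actions $a_{-K},\dots,a_{j-1}$. The variables $s_j$, $H_j$ and $z_0$ are $\mathcal G_j$-measurable.

Given $s_j$, the pair $(a_j,s_0)$ is independent of the earlier trajectory and of the noise. Using stationarity and (6),

$$\operatorname{Law}(a_j\mid\mathcal G_j)=\Pi_{-j}(\cdot\mid s_j,s_0)=\kappa_{-j}(\cdot\mid s_j,H_j,z_0).$$

Consider the following simulation. Start at $\hat s_{-K}=s_{-K}$. At each step, draw $\hat a_j\sim\kappa_{-j}(\cdot\mid\hat s_j,H_j,z_0)$ and set $\hat s_{j+1}=T(\hat s_j,\hat a_j)$. By induction on $j$, the simulated and true trajectories have the same conditional law given $\mathcal G_{-K}$.

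Since $s_0$ is $\mathcal G_{-K}$-measurable, the conditional law of $\hat s_0$ is the point mass at $s_0$. By construction, that law is a Borel function of $(s_{-K},H_{-K},\dots,H_{-1},z_0)$. Let $\Psi_K$ return the location of the point mass, and a fixed state on inputs where the law is not a point mass. ∎

**Theorem E.2.** *Let $K$ be a witness horizon, and let $\phi$ be weakly $K$-optimal.*

1. *For any noise, $\phi$ is complete.*
2. *If the noise is clock-free and $\phi$ is forward-consistent, then $\phi$ is exact.*
3. *If the noise is clock-free and $\phi$ is tight, then $\phi$ is exact.*
4. *If the noise is diffuse, then $s_0$ is a function of $z_0$.*
5. *Suppose the noise is diffuse, $\mathcal S$ is an $n$-manifold, Assumption 3 holds, and $\phi$ is smooth of dimension $d$. Then $d\ge n$. If $d=n$, then $\phi$ is exact, and $h$ is a diffeomorphism from a dense open set onto its image.*

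*Proof.* We first remove the starting state from the decoder. For finite $k\le K$, let

$$\omega_k(c,s)=\Pr\big[\Psi_k(c,H_{-k},\dots,H_{-1},H_0(s))\ne s\big],$$

where the probability is over the noise. Lemma E.1 and independence give $\int\omega_k\,dJ_k=0$. Therefore $\int\omega_k\,d(\mu\otimes\mu)$ is at most $\beta_k$, and it is zero if $\mu\otimes\mu\ll J_k$.

Choose $c_k$ so that $\int\omega_k(c_k,s)\,\mu(ds)$ satisfies the same bound. For finite $K$, this gives a decoder with no error. For $K=\infty$, it gives decoders whose error probabilities tend to zero, and we take the limit along a subsequence with summable errors. In both cases there is a map $\psi$ with

$$s_0=\psi(H_{<0},\,z_0)\quad\text{a.s.} \tag{7}$$

**(1) Completeness.** By Fubini's theorem, for almost every noise path, $\psi(H_{<0},\cdot)$ is a left inverse of $h_{e_0}$ outside a $\mu$-null set.

**(2) Forward-consistent encoders.** For every $j$, iterating $g$ expresses $z_0$ as a function of $e_{-j}$ and the endogenous trajectory. Fix a typical endogenous trajectory. By independence, $h_{e_0}(s_0)$ is then almost surely equal to a function of $e_{-j}$ for every $j$. So it is almost surely equal to a tail-measurable variable, and is constant. Thus $z_0=h(s_0)$ for some $h$. Part (1) makes $h$ injective outside a null set.

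**(3) Tight encoders.** Draw two copies $H,H'$ of $H_0$ independently given $H_{<0}$, and write $\psi_0=\psi(H_{<0},\cdot)$. By (7), both $\psi_0\circ H$ and $\psi_0\circ H'$ are the identity $\mu$-almost everywhere.

It follows that $H(\psi_0(z))=z$ for $H_*\mu$-almost every $z$. By tightness, this also holds for $H'_*\mu$-almost every $z$. Hence

$$H(s)=H(\psi_0(H'(s)))=H'(s)\quad\text{for $\mu$-almost every }s.$$

So $H_0$ is a function of $H_{<0}$. By stationarity and induction, it is a function of $H_{\le-j}$ for every $j$. As the noise is clock-free, $H_0$ is constant. Part (1) then gives exactness.

**(4) Diffuse noise.** Fix a typical past, and again write $\psi_0=\psi(H_{<0},\cdot)$. Let

$$\mathcal E'=\{e:\ \psi_0(h_e(s))=s\text{ for $\mu$-almost every }s\}.$$

By (7), this set has conditional probability one given that past. By absolute continuity, it has probability one under the law of $e_0$. So $s_0=\psi_0(z_0)$ almost surely. Note also that $\mathcal E'$ is dense.

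**(5) Least dimension.** Fix $e^*\in\mathcal E'$ and put $h=h_{e^*}$. By Lemma A.1, $h$ has rank $n$ on a dense open set $O$. In particular, $d\ge n$. Now let $d=n$.

*Claim: if $dh_e(s)$ is invertible, then for all $e'$ near $e$, the maps $h_{e'}$ and $h_e$ agree near $s$.*

By joint continuity and the inverse function theorem, there are open neighborhoods $W\ni e$, $U\ni s$ and $B\ni h_e(s)$ such that each $h_{e'}|_U$, for $e'\in W$, is a diffeomorphism onto a set containing $B$. For $e'\in W\cap\mathcal E'$, its inverse agrees with $\psi_0$ almost everywhere on $B$. These inverses are continuous, so they all equal one map $\iota:B\to U$.

Then $h_{e'}\circ\iota=\mathrm{id}_B$ for a dense set of $e'\in W$, and by continuity for all $e'\in W$. Since $h_e$ is injective on $U$, the open set $\iota(B)$ contains $s$. This proves the claim.

Fix $s\in O$. The set of $e$ with $h_e(s)=h(s)$ and $dh_e(s)=dh(s)$ is closed and contains $e^*$. It is open by the claim, so it is all of $\mathcal E$. Since $O$ is dense, $h_e=h$ for every $e$, and $\phi$ is exact.

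Finally, suppose two points of $O$ had the same image. Then disjoint neighborhoods of them would map diffeomorphically onto one open set. This contradicts injectivity outside a null set. So $h|_O$ is an injective local diffeomorphism. ∎

## Appendix F: AC-State Fails Without the Rank Condition

Say that **returns are uninformative** if, for each $k$, the posterior $\Pi_k(\cdot\mid s_0,s_k)$ is almost surely constant on the event $\{s_k=s_0\}$. This is automatic when exact returns have probability zero.

**Theorem F.1.** *Suppose every $J_k$, for $k\ge1$, is singular to $\mu\otimes\mu$, and returns are uninformative. Then some $\infty$-optimal encoder $h\circ\phi^*$ is incomplete. If $\mathcal S$ is a manifold and Assumption 3 holds, $h$ can be taken to be $C^\infty$.*

*Proof.* If $\mu$ had an atom $s$, Poincaré recurrence would give $J_k(\{(s,s)\})>0$ for some $k$, contradicting singularity. So $\mu$ is non-atomic. Hence $\mathcal S$ contains disjoint Borel copies $B_0,B_1$ of $\mathbb R^n$ on which $\mu$ is equivalent to Lebesgue measure. On a manifold, take two coordinate charts. In general, take $n=1$ and use the isomorphism theorem for standard probability spaces.

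Let the matrix $M$ and the vector $b$ have independent Gaussian entries. Define an involution $\tau$ of $B_0\cup B_1$ by sending $u\in B_0$ to $Mu+b\in B_1$, and using the inverse map on $B_1$. The *modifications* of a pair $(s,s')$ are those of $(\tau s,s')$, $(s,\tau s')$ and $(\tau s,\tau s')$ that are defined.

Choose a $(\mu\otimes\mu)$-null Borel set $\mathcal N$ with $J_k(\mathcal N)=1$ for all $k$. Fix $s\ne s'$ such that the sections $\{y:(s,y)\in\mathcal N\}$ and $\{y:(y,s')\in\mathcal N\}$ are $\mu$-null. Both marginals of $J_k$ are $\mu$, so this covers $J_k$-almost every pair of distinct states.

As $(M,b)$ varies, each of $\tau s$ and $\tau s'$ has a density, when it is defined. When both are defined, they have a joint density:

- If $s,s'\in B_0$, the map $(M,b)\mapsto(Ms+b,Ms'+b)$ is linear and onto.
- If $s,s'\in B_1$, the same argument applies to $(M^{-1},-M^{-1}b)$, which has a density.
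- If $s\in B_0$ and $s'\in B_1$, put $v=\tau s$. Then $(M,v)$ has a density, and $\tau s'=s+M^{-1}(s'-v)$ has a density given any $v\ne s'$. The opposite case is symmetric.

So with probability one, $s'\neq\tau s$ and no modification of $(s,s')$ lies in $\mathcal N$. Let $\mathcal N_\tau$ be the set of pairs of distinct states in $\mathcal N$ with these two properties. By Fubini's theorem, we can fix $\tau$ so that every $J_k$ is carried by $\mathcal N_\tau$ together with the diagonal.

Let $h$ be any map whose fibers are singletons or pairs $\{s,\tau s\}$. Almost surely, $h(s_0)=h(s_k)$ holds exactly when $s_0=s_k$, and on this event $\Pi_k$ is constant. On $\mathcal N_\tau$, the map $h\times h$ is injective and so has a Borel inverse. Hence, off this event, the two codes determine $(s_0,s_k)$. This proves (1) for every $k$.

Now let $h$ merge $s$ with $\tau s$ exactly for $s$ in the closed unit ball $C\subset B_0$. Since $\tau$ preserves null sets, the encoder is incomplete.

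On a manifold, such an $h$ can be smooth. Take a smooth embedding $\iota$ into Euclidean space. Take a smooth $\zeta_1$, compactly supported in $B_1$ and equal to 1 on $\tau C$. Take a smooth $\zeta_2\ge0$ that vanishes exactly on $C\cup\tau C$. Then

$$h=\big(\iota+\zeta_1\cdot(\iota\circ\tau-\iota),\ \ \zeta_2,\ \ \zeta_2\,\iota\big)$$

has the required fibers. ∎

Theorem E.2, Theorem F.1 and the zero–one law give a criterion on arbitrary state spaces.

**Corollary F.2.** *Suppose the endogenous chain is ergodic and aperiodic, with uninformative returns. Then every $\infty$-optimal encoder is complete if and only if $\beta_k\to0$.*

**Proof of Theorem 3.1.** Condition 1 implies condition 2 by Theorem D.2. Condition 2 implies condition 3 by Theorem E.2.

Suppose condition 1 fails. By Lemma D.1, every $\partial_wF_k$ has rank below $n$ everywhere. By Sard's theorem, each set $F_k(c,\mathcal A^k)$ is null. So $J_k$ is carried by the $\sigma$-compact, $(\mu\otimes\mu)$-null set of pairs $(c,F_k(c,w))$.

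Next we check that returns are uninformative. On each connected component of $\mathcal S\times\mathcal A^k$, the analytic equation $F_k(s,w)=s$ holds either everywhere or on a null set. So the event $\{s_k=s_0\}$ agrees almost surely with an event $\{w\in W_k\}$ that involves only the actions. These actions are independent of $s_0$. On this event, $\Pi_k$ is therefore the law of $a_0$ given $w\in W_k$, which is constant.

Theorem F.1 now gives a smooth incomplete minimizer, so condition 3 fails. This direction did not use Assumption 4.

If the diameter is finite, Theorem D.3 rules out singularity, so condition 1 holds. The remaining statements follow from Theorems D.2, D.3 and E.2. ∎

**Example F.3 (other fixes can fail too).** Let $\mathcal S=(\mathbb R/\mathbb Z)^2$ and $\mathcal A=\{0,1\}$, with uniform distributions. Let $T(s,a)=s+a\,(\alpha_1,\alpha_2)$, where $1,\alpha_1,\alpha_2$ are rationally independent. Assumptions 1–4 hold.

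The state at any one time is independent of the entire action sequence. So the posterior of that sequence, given the states at finitely many times, depends only on the numbers of 1s between those times. The first coordinate of the state already determines these numbers. An encoder that discards the second coordinate is thus optimal for every task of predicting actions from observations at known times. It is also forward-consistent.

## Appendix G: Shorter Horizons and Practical Losses

### G.1 ACDF Needs Only n Steps

Call the dynamics **proximal** if, for all $s,s'$, there is a state $c$ such that every neighborhood of $c$ contains both $F_k(s,w)$ and $F_k(s',w)$ for some $k$ and $w$. This holds, for example, if some constant action has a globally attracting equilibrium.

**Theorem G.1.** *Suppose Assumptions 1–4 and the rank condition hold, each $T(\cdot,a)$ is a diffeomorphism, and the noise is clock-free. Let $\phi$ take values in $\mathbb R^d$, for any $d$, with every $h_e$ of class $C^1$. Suppose $\phi$ is weakly $n$-optimal and forward-consistent with a $C^1$ model $g$. Then $z_t=h(s_t)$ almost surely, where $h$ is an immersion. If the dynamics are proximal, $h$ is injective. The horizon $n$ cannot be replaced by $n-1$.*

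*Proof.* The argument for Theorem E.2(2) gives $z_t=h(s_t)$ without using a witness horizon. We may take $h=h_e$ for a typical $e$, so $h$ is $C^1$. By continuity and full support, the identity $h(T(s,a))=g(h(s),a)$ holds everywhere.

Differentiating in $s$ shows that the rank of $dh$ cannot increase along a trajectory. The set of maximal rank is open, so it can be reached from every state. Hence the rank is constant.

By Lemma E.1 with $K=n$, for $\mu$-almost every $c$, the map $h$ is injective outside a $P^n(c,\cdot)$-null set. Choose such a $c$ in the set $U$ of (3). Then $h|_V$ is injective outside a set of zero volume. By Lemma A.1, the constant rank is $n$.

Suppose the dynamics are proximal, and $h(s)=h(s')$ with $s\ne s'$. Every action sequence takes $s$ and $s'$ to distinct states with equal codes. Some sequence takes both into a neighborhood on which the immersion $h$ is injective. This is a contradiction.

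For sharpness, use Gaussian scalar actions and the system

$$T(s,a)=\tfrac12s+(a,s^{(1)},\dots,s^{(n-1)})\quad\text{on }\mathbb R^n.$$

It is controllable, invertible and proximal, with a nondegenerate Gaussian stationary law. Its state matrix $A$ is lower triangular, so dropping the last coordinate gives a forward-consistent encoder. For $k\le n-1$, coordinate $k$ of $s_k-A^ks_0$ equals $a_0$ and can be computed from the two codes. This incomplete encoder is therefore $(n-1)$-optimal. ∎

### G.2 Squared Error Suffices for Additive Gaussian Actions

**Theorem G.2.** *Let the actions be i.i.d. $N(0,I_m)$, and let*

$$T(s,a)=\Gamma\big(y(s),\ \theta(s)+a\big),$$

*where $\theta(s_0)\in\mathbb R^m$ has a conditional density given $y(s_0)$. Suppose $\phi$ minimizes $\min_f\mathbb E\|a_0-f(z_0,z_k)\|^2$ for every finite $k\le K$. Then $\phi$ is weakly $K$-optimal.*

Theorems E.2 and G.1 therefore apply to this loss.

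*Proof.* Fix $k$, and write $y=y(s_0)$, $\theta=\theta(s_0)$ and $u=\theta+a_0$. Let $\widetilde\Pr$ be the law under which $u$ is standard Gaussian and independent of $s_0$, the later actions and the noise. Then

$$\frac{d\Pr}{d\widetilde\Pr}=\exp\big(\langle\theta,u\rangle-\|\theta\|^2/2\big)>0.$$

The state $s_k$ is a function of $(y,u,a_1,\dots,a_{k-1})$. So under $\widetilde\Pr$, the state $s_0$ is independent of $(u,s_k,\text{noise})$ given $y$.

Let $Q$ be the $\widetilde\Pr$-law of $u$ given $(y,s_k)$, and let $\Lambda_Q(v)=\log\int e^{\langle v,u\rangle}Q(du)$. All exponential moments of $\|u\|$ are finite under $\widetilde\Pr$. Hence $\Lambda_Q$ is almost surely finite everywhere and analytic. By Bayes' rule, under $\Pr$,

$$\operatorname{Law}(u\mid s_0,s_k)=e^{\langle\theta,u\rangle-\Lambda_Q(\theta)}\,Q(du). \tag{8}$$

This law has mean $\nabla\Lambda_Q(\theta)$. Since $\phi$ minimizes the squared error, there is a map $f$ with

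$$\nabla\Lambda_Q(\theta)=\theta+f(H_0(s_0),z_k) \tag{9}$$

almost surely, under both laws.

Work under $\widetilde\Pr$, and put $W=(y,H_0,z_k)$. Draw two copies $Q,Q'$ independently given $W$, and then draw $s_0$ given $y$. By the conditional independence above, (9) holds for both copies, with the same right side.

Given $(W,Q,Q')$, the vector $\theta$ has a density. So the analytic maps $\nabla\Lambda_Q$ and $\nabla\Lambda_{Q'}$ agree on a set of positive measure, and hence everywhere. Both $\Lambda_Q$ and $\Lambda_{Q'}$ vanish at 0, so $Q=Q'$. Thus $Q$ is a function of $W$, and (8) gives (6). ∎

The theorem covers the mechanical update

$$p'=p+f(r,p)+Ba,\qquad r'=r+M(r)^{-1}p',$$

with position $r$, momentum $p$, and any input matrix $B$ of full column rank. Take $\theta=B^+(p+f)$. Let $y$ consist of $r$ and the part of $p+f$ orthogonal to the range of $B$. The density condition holds if $\mu$ has a density and $(r,p)\mapsto(r,p+f)$ is a diffeomorphism.

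It also covers unobserved actuator noise. Suppose $a_t=b_t+\xi_t$, where $b_t$ and $\xi_t$ are independent centered isotropic Gaussians and only $b_t$ is recorded. Then $\mathbb E[b_0\mid x_0,x_k]$ is a positive constant times $\mathbb E[a_0\mid x_0,x_k]$. Regression on the recorded command therefore has the same optimal encoders.

### G.3 Approximate Minimizers

Let $\mathcal S$ and $\mathcal A$ be Polish spaces with metrics bounded by 1, and let $W_1$ be the Wasserstein distance on action laws. Let $z_0\in\mathbb R^d$ be square-integrable, and let $K$ be finite. Assume the following:

- For some $L\ge1$, the map $T$ is $L$-Lipschitz in each argument, every $h_e$ is $L$-Lipschitz, and every head $f_k$ is $L$-Lipschitz in its first code with respect to $W_1$.
- For some $0\le\rho<1$, every square-integrable $u$ satisfies $\operatorname{Var}(\mathbb E[u(e_1)\mid e_0])\le\rho^2\operatorname{Var}(u(e_1))$.
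- For some $\gamma>0$, we have $J_K\ge\gamma\,\mu\otimes\mu$ on a set of $(\mu\otimes\mu)$-measure $1-\eta$. If $K$ is a witness horizon, $\eta$ can be made arbitrarily small by decreasing $\gamma$.

For any forward model $g$, define the errors

$$\varepsilon=\max_{k\le K}\mathbb E\,W_1\big(\Pi_k(\cdot\mid s_0,s_k),f_k(\cdot\mid z_0,z_k)\big),\qquad \delta^2=\frac{\mathbb E\|z_1-g(z_0,a_0)\|^2}{1-\rho^2}.$$

**Theorem G.3.** *Let $h(s)=\mathbb E\,h_{e_0}(s)$. Then $\mathbb E\|z_0-h(s_0)\|^2\le\delta^2$, and there is a randomized decoder $\psi$ with*

$$\mathbb E\,\operatorname{dist}\big(s_0,\psi(z_0)\big)\le\frac{(2L^3)^K(\varepsilon+\delta)}{\gamma}+\eta.$$

*Proof.* Given $(s_0,a_0)$, the prediction $g(z_0,a_0)$ is a function of $e_0$. Applying the noise assumption to each coordinate of $h_{e_1}(s_1)$ gives

$$\mathbb E\|z_1-g(z_0,a_0)\|^2\ge(1-\rho^2)\,\mathbb E\|z_1-h(s_1)\|^2.$$

This is the first claim.

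Condition on $s_0$, $s_K$ and the noise. As in Lemma E.1, the true actions follow $\Pi_{K-j}(\cdot\mid s_j,s_K)$. Run a simulation from $\hat s_0=s_0$, with actions drawn from $f_{K-j}(\cdot\mid h(\hat s_j),z_K)$. Couple the two actions optimally at each step.

Put $\Delta_j=\mathbb E\operatorname{dist}(s_j,\hat s_j)$. The map $h$ is $L$-Lipschitz, so the triangle inequality bounds the expected distance between the two actions by $\varepsilon+L\delta+L^2\Delta_j$. Therefore

$$\Delta_{j+1}\le L\Delta_j+L(\varepsilon+L\delta+L^2\Delta_j)\le2L^3\Delta_j+L^2(\varepsilon+\delta).$$

Since $\Delta_0=0$, we get $\Delta_K\le(2L^3)^K(\varepsilon+\delta)$.

Let $\omega(c,s)\in[0,1]$ be the expected final distance to $s$ when the simulation starts at $c$ with goal code $h_{e_0}(s)$. Then $\int\omega\,dJ_K=\Delta_K$, so

$$\int\omega\,d(\mu\otimes\mu)\le\Delta_K/\gamma+\eta.$$

Let $\psi(z)$ draw $c\sim\mu$, run the simulation with goal code $z$, and return its endpoint. ∎
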